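\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{The exact threshold for equivariant proper Bayes minimax estimation
of a normal mean vector when the scale is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider estimation of a $p$-variate normal mean, $p\ge3$, under scaled quadratic loss, with $n$ degrees of freedom for the unknown variance. We prove that an orthogonally equivariant proper Bayes minimax estimator exists if and only if $(p-4)(n-2)>8$. The same threshold holds without rotational symmetry for scale equivariant estimators and, when $n\ge3$, for estimators whose unbiased risk estimate is at most $p$. The main tool is a sharp bound on the spherically averaged bias of an arbitrary minimax estimator.
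\end{abstract}

\noindent\textbf{MSC classification:} Primary 62C20; secondary 62C10, 62C15.\\
\textbf{Keywords:} Bayes estimators, information inequality, minimaxity.

\section{Introduction}

We ask when a proper Bayes estimator of a normal mean vector can be minimax if the variance is a nuisance parameter. The data are independent variables
\begin{equation}\label{model}
X\sim N_p(\theta,\eta^{-1}I_p),\qquad \eta S\sim\chi^2_n,
\end{equation}
where $p\ge3$ and $n\ge1$ throughout. The risk of an estimator $\delta$ is
\begin{equation}\label{risk}
R(\theta,\eta,\delta)=E_{\theta,\eta}\left[\eta\|\delta(X,S)-\theta\|^2\right],
\end{equation}
and $\delta$ is minimax if and only if its risk never exceeds $p$.

For known $\eta$ the answer is classical. Strawderman (1971) constructed proper Bayes minimax estimators for $p\ge5$. Strawderman (1972) showed that no spherically symmetric ones exist for $p\le4$; see also Brown (1971). For unknown $\eta$, Strawderman (1973) constructed such estimators when $p\ge5$ and $n$ is large enough. Further classes of Bayes and generalized Bayes minimax estimators are due to Maruyama and Strawderman (2005), Wells and Zhou (2008) and Zinodiny, Strawderman and Parsian (2011).

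Maruyama and Strawderman (2021) proved admissibility for a family of priors of the form
\begin{equation}\label{scaleprior}
\sqrt\eta\,\theta\mid\eta\ \sim\ \Pi,\qquad \eta\sim\rd\eta/\eta,
\end{equation}
with $\Pi$ a probability measure. In their family $\Pi$ is a beta mixture of normal laws, and they obtained minimax members when $n\ge3$ and $p>4n/(n-2)$, that is, when
\begin{equation}\label{threshold}
(p-4)(n-2)>8.
\end{equation}
To reach smaller $p$ and $n$, Maruyama and Strawderman (2023) allowed $\Pi$ to be improper.

Condition \eqref{threshold} came from applying the sufficient condition of Baranchik (1970) to one family of priors. One might therefore expect a better prior to remove the restriction on $n$. We show that, in three large classes, none does. The main result (Theorem \ref{thm.main}) is that \eqref{threshold} is necessary for a proper Bayes estimator to be minimax, provided the estimator has at least one of the following properties.
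\begin{description}
\item[(O)] It is orthogonally equivariant: $\delta(\Gamma x,s)=\Gamma\delta(x,s)$ for all orthogonal $\Gamma$.
\item[(S)] It is scale equivariant: $\delta(tx,t^2s)=t\delta(x,s)$ for all $t>0$.
\item[(U)] $n\ge3$, and for some $r_0,s_0>0$ the unbiased risk estimate $\hat R(x,s)$, defined in \eqref{sure} below, is at most $p$ whenever $\|x\|>r_0$ and $s<s_0$.
\end{description}
Property (O) holds for every prior that is spherically symmetric in $\theta$. Such a prior need not have a density, and the dependence between $\|\theta\|$ and $\eta$ is arbitrary. This case is the unknown scale counterpart of the theorem of Strawderman (1972). Property (U) requires no symmetry, and covers estimators whose minimaxity is proved by the usual pointwise bound on $\hat R$. We also prove that \eqref{threshold} is necessary for minimaxity under \eqref{scaleprior} for \emph{every} probability measure $\Pi$, symmetric or not.

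Conversely, \eqref{threshold} is sufficient for existence in each class. The least possible $n$ is thus as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$p$ & $3,4$ & $5$ & $6$ & $7,8$ & $9,\dots,12$ & $\ge13$\\ \hline
least $n$ & none & $11$ & $7$ & $5$ & $4$ & $3$
\end{tabular}
\end{center}
We know of no earlier proof that \eqref{threshold} is necessary in these classes. We do not settle the case of estimators having none of the three properties.

With known scale, $\delta-x$ is the gradient of the log marginal density, so a bound on shrinkage integrates to a bound on the marginal. Here $\delta-x$ is a ratio of two derivatives, and the prior may move from one value of $\eta$ to another as $\|\theta\|$ grows. We therefore need a bound on shrinkage that has the sharp constant at every $\eta$. Theorem \ref{thm.bias} supplies it. Its proof starts from a differential inequality for the bias, in the tradition of Hodges and Lehmann (1951), Stein (1956) and Strawderman (1972), with second derivatives of the likelihood as in Bhattacharyya (1946). For fixed $\eta$ this gives only the constant $2(p-2)$. A maximum principle in $\|\theta\|$ and $\eta$ jointly reduces it to $2(p-2)n/(n+2)$, which exceeds $p$ exactly when \eqref{threshold} holds.

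Section \ref{sec.nec} contains the necessary conditions, and Section \ref{sec.att} shows that they are sharp. Section \ref{sec.cr} has some closing remarks. The lemmas are proved in the Appendix.

\section{Necessary conditions for minimaxity of Bayes estimators}\label{sec.nec}

Put
\begin{equation}\label{constants}
c=\frac{2(p-2)}{n+2},\qquad \alpha=nc,\qquad
\kappa=\alpha-p=\frac{(p-4)(n-2)-8}{n+2},
\end{equation}
so that \eqref{threshold} reads $\kappa>0$. Let $\kappa_+=\max(\kappa,0)$. For a proper prior $\pi$, we write $E_\pi$ for expectation over both parameters and data.

\begin{thm}\label{thm.main}
Suppose that, in the problem \eqref{model}--\eqref{risk}, a proper Bayes estimator is minimax and satisfies at least one of {\rm (O)}, {\rm (S)} and {\rm (U)}. Then $(p-4)(n-2)>8$.
\end{thm}

This follows from a more precise statement about tails.

\begin{thm}\label{thm.tail}
\begin{enumerate}
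\item Suppose the Bayes estimator under a proper prior $\pi$ is minimax and satisfies {\rm (O)} or {\rm (U)}. Then $\kappa>0$ and $E_\pi\|X\|^\kappa=\infty$.
\item Let $\Pi$ be any probability measure on $\R^p$. Suppose the generalized Bayes estimator under \eqref{scaleprior} is minimax. Then $\kappa>0$ and $\int\|\mu\|^{\kappa/(1+c)}\Pi(\rd\mu)=\infty$.
\end{enumerate}
\end{thm}

Throughout, $g(x,s)=\delta(x,s)-x$. If $\delta$ is minimax, the triangle inequality gives
\begin{equation}\label{gbound}
\eta E_{\theta,\eta}\|g\|^2\le4p .
\end{equation}
We measure the bias toward the origin by
\begin{equation}\label{beta}
\beta(r,\eta)=\text{the average of }-\eta\,\theta'E_{\theta,\eta}[g]\text{ over the sphere }\|\theta\|=r .
\end{equation}
The next result assumes neither symmetry nor any Bayes property.

\begin{thm}\label{thm.bias}
Every minimax estimator satisfies $0\le\beta(r,\eta)\le\alpha$ for all $r>0$ and $\eta>0$.
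\end{thm}

We now state the lemmas used in the proofs. The first is an information inequality. Subscripts $v$ and $\tau$ denote derivatives with respect to $v=\log r$ and $\tau=\log\eta$.

\begin{lemma}\label{lem.info}
For a minimax estimator, $\beta$ is smooth, $\beta^2\le4p\,\eta r^2$, and
\begin{equation}\label{info}
\beta^2+\frac{K^2}{2n}\le2(p-2)\beta+2\beta_v,
\end{equation}
where
\begin{equation}\label{K}
K=2\beta-2\beta_\tau+\frac{2(p-2)\beta-(p-4)\beta_v-\beta_{vv}}{\eta r^2}.
\end{equation}
\end{lemma}

The second records a standard form of the Bayes estimator; see, for example, equation (2.1) of Maruyama (2026).

\begin{lemma}\label{lem.form}
Let $\pi$ be proper or of the form \eqref{scaleprior}, and let
\[
M(x,s)=\int\eta^{(p+n)/2}\exp\left\{-\frac\eta2\left(\|x-\theta\|^2+s\right)\right\}\pi(\rd\theta,\rd\eta).
\]
Then $M$ is positive and smooth on $\R^p\times(0,\infty)$, $M_s=\partial M/\partial s<0$, and $s^{(p+n)/2}M$ is bounded. The (generalized) Bayes estimator is given by
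\begin{equation}\label{form}
g=\frac{\nabla_xM}{-2M_s}.
\end{equation}
\end{lemma}

We always use this smooth version of the Bayes estimator.

The next three lemmas concern (O). Their proofs use Theorem \ref{thm.bias}, which itself depends only on Lemma \ref{lem.info}.

\begin{lemma}\label{lem.small}
There is a constant $C$, depending only on $p$ and $n$, such that every orthogonally equivariant minimax estimator satisfies
\[
\eta E_{\theta,\eta}\|g\|^2\le C(1+\sqrt\eta\,\|\theta\|)^{-1/2}.
\]
\end{lemma}

Lemma \ref{lem.small} is of no use where $\eta$ is very small. We remove that part of the parameter space by weighting the data with $e^{-S/2}$. For a proper prior $\pi$, define a measure $Q$ by
\[
\int\psi\,\rd Q=\int\left(\frac{\eta}{\eta+1}\right)^{n/2}
E\,\psi\left(\theta+\left\{\frac1\eta-\frac1{\eta+1}\right\}^{1/2}Y,\ \eta+1\right)\pi(\rd\theta,\rd\eta),
\]
where $Y\sim N_p(0,I_p)$. Then $Q$ has mass at most one and is carried by $\{\eta>1\}$. For a vector field $V$ on $\R^p$, let
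\[
J_V(\theta,\eta)=E_{\theta,\eta}\left[\dv V(X)+(\eta-1)\,g(X,S)'V(X)\right].
\]

\begin{lemma}\label{lem.tilt}
\begin{enumerate}
\item $E_\pi[\psi(X)e^{-S/2}]=\int E_{\theta,\eta}[\psi(X)]\,\rd Q$ for every measurable $\psi\ge0$.
\item Suppose the Bayes estimator under $\pi$ is minimax and satisfies {\rm (O)}. Then $\int J_V\,\rd Q=0$ whenever $V(x)=h(x)x$ with $h$ smooth and of compact support.
\end{enumerate}
\end{lemma}

A suitable choice of $h$ shows that one finite moment forces a universal bound on a much higher one.

\begin{lemma}\label{lem.moment}
Suppose the Bayes estimator under a proper prior $\pi$ is minimax and satisfies {\rm (O)}. Let $A=\kappa_++n+1$. If $E_\pi\|X\|^{\kappa_+}<\infty$, then
\[
E_\pi\left[\|X\|^Ae^{-S/2}\right]\le C_0,
\]
where $C_0$ depends only on $p$ and $n$, and not on $\pi$.
\end{lemma}

The following two lemmas concern the prior \eqref{scaleprior}. For this prior put
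\[
m(z)=M(z,1),\qquad \phi(z)=-z'g(z,1),\qquad
\Phi(t)=\int_1^t\{\bar\phi(y)-c\}\frac{\rd y}{y},
\]
where $\bar\phi(y)$ is the average of $\phi$ over the sphere of radius $y$. Since $|\bar\phi(y)|=O(y)$ as $y\to0$,
\begin{equation}\label{Phi0}
\Phi(t)=c\log(1/t)+O(1)\qquad(0<t\le1).
\end{equation}

\begin{lemma}\label{lem.scale}
\begin{enumerate}
\item The function $m$ is proportional to the density of $X/\sqrt S$ when $\eta=1$ and $\theta\sim\Pi$. Up to null sets, the generalized Bayes estimator is the only minimizer of $\int R(\mu,1,\delta)\Pi(\rd\mu)$ among scale equivariant estimators.
\item We have $\phi>-1$ and
\[
-z'\nabla\log m(z)=(p+n)\frac{\phi(z)}{1+\phi(z)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem.Phi}
Let $Y\sim N_p(0,I_p)$ and $T\sim\chi^2_{n+2}$ be independent, and let $Z_r=(Y+re_1)/\sqrt T$, where $e_1$ is the first coordinate vector. If the generalized Bayes estimator under \eqref{scaleprior} is minimax, then $\Phi(\|Z_r\|)$ is integrable for each $r\ge0$, and $\sup_{r\ge0}E\,\Phi(\|Z_r\|)<\infty$.
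\end{lemma}

The last lemma concerns (U). The identities of Stein (1981) and Efron and Morris (1976) give the usual unbiased risk estimate
\begin{equation}\label{sure}
\hat R(x,s)=p+2\dv_xg+\frac{n-2}{s}\|g\|^2+2\frac{\partial}{\partial s}\|g\|^2 .
\end{equation}
For Bayes estimators it has a simple expression in terms of the level surfaces of $M$.

\begin{lemma}\label{lem.level}
Let $\pi$ be proper. For $t>0$, define
\[
s_t(x)=\inf\{s>0:M(x,s)\le t\},\qquad u_t=s_t^{(n+2)/4}.
\]
\begin{enumerate}
\item The function $s_t$ is locally Lipschitz on $\R^p$. On $\{s_t>0\}$ it is smooth, and
\begin{equation}\label{level}
\hat R(x,s_t(x))=p+\frac{4s_t(x)}{n+2}\,\frac{\Delta u_t(x)}{u_t(x)}.
\end{equation}
\item If {\rm (U)} holds and $t<\min_{\|x\|=r_0}M(x,s_0)$, then
$s_t(x)\ge s_0(r_0/\|x\|)^{2c}$ for $\|x\|\ge r_0$.
\end{enumerate}
\end{lemma}

\begin{remark}
With known scale, the unbiased risk estimate is at most $p$ exactly when the square root of the marginal density is superharmonic (Stein, 1981). By \eqref{level}, the corresponding condition here is that every $u_t$ be superharmonic where it is positive.
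\end{remark}

\subsection{Proof of Theorem \ref{thm.bias}}

Fix $\eta$. By \eqref{info}, $(p-2)\beta+\beta_v\ge0$, so $r^{p-2}\beta$ is nondecreasing in $r$. It tends to zero as $r\to0$, and hence $\beta\ge0$. Also
\[
2\beta_v\ge\beta\{\beta-2(p-2)\}.
\]
A solution of this inequality that exceeds $2(p-2)$ somewhere becomes infinite at a finite value of $v$. Therefore $\beta\le2(p-2)$.

Now regard $\beta$ as a bounded function of $(v,\tau)\in\R^2$, and let $\beta^*$ be its supremum. We may assume $\beta^*>0$. For $\epsilon>0$, let $(v_\epsilon,\tau_\epsilon)$ maximize $\beta-\epsilon(v^2+\tau^2)$. Then $\epsilon(v_\epsilon^2+\tau_\epsilon^2)\le2(p-2)$. At these points, as $\epsilon\to0$,
\[
\beta\to\beta^*,\qquad \beta_v=2\epsilon v_\epsilon\to0,\qquad
\beta_\tau=2\epsilon\tau_\epsilon\to0,\qquad \beta_{vv}\le2\epsilon .
\]
Moreover $1/(\eta r^2)\le4p/\beta^2$ stays bounded there. It follows from \eqref{K} that $\liminf K\ge2\beta^*$. Passing to the limit in \eqref{info}, we get
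\[
\left(1+\frac2n\right)(\beta^*)^2\le2(p-2)\beta^*,
\]
that is, $\beta^*\le\alpha$. \qed

\subsection{Proof of Theorem \ref{thm.tail}}

In each case we show that the stated moment is infinite with $\kappa_+$ in place of $\kappa$. A moment of order zero equals one, so this also proves $\kappa>0$.

\smallskip
\noindent[\textbf{Part 1 under (O)}]\
Suppose $E_\pi\|X\|^{\kappa_+}<\infty$, and let $\omega\ge1$. The estimator $\sqrt\omega\,\delta(x/\sqrt\omega,s/\omega)$ is minimax, satisfies (O), and is Bayes under the law of $(\sqrt\omega\,\theta,\eta/\omega)$. Under that prior the data have the law of $(\sqrt\omega X,\omega S)$. Lemma \ref{lem.moment} therefore gives
\[
\omega^{A/2}E_\pi\left[\|X\|^Ae^{-\omega S/2}\right]\le C_0 .
\]
Given the parameters, $X$ and $S$ are independent, and
\[
E_\eta e^{-\omega S/2}=(1+\omega/\eta)^{-n/2}\ge\omega^{-n/2}E_\eta e^{-S/2}.
\]
Consequently
\[
0<E_\pi\left[\|X\|^Ae^{-S/2}\right]\le C_0\,\omega^{(n-A)/2}
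\qquad\text{for all }\omega\ge1 .
\]
Since $A>n$, this is impossible.

\smallskip
\noindent[\textbf{Part 1 under (U)}]\
Take $t$ as in Part 2 of Lemma \ref{lem.level}. Up to a constant factor, the marginal density of $X$ at a point with $\|x\|\ge r_0$ is
\[
\int_0^\infty M(x,s)s^{n/2-1}\rd s\ \ge\ \frac{2t}{n}s_t(x)^{n/2}\ \ge\
\frac{2t}{n}s_0^{n/2}\left(\frac{r_0}{\|x\|}\right)^{\alpha}.
\]
Since $\kappa_+-\alpha\ge-p$, we have $E_\pi\|X\|^{\kappa_+}=\infty$.

\smallskip
\noindent[\textbf{Part 2}]\
Let $k=\kappa_+/(1+c)$ and suppose $\int\|\mu\|^k\Pi(\rd\mu)<\infty$. Because $k<n$, the variable $S^{-k/2}$ is integrable. Part 1 of Lemma \ref{lem.scale} then yields
\begin{equation}\label{mint}
\int(1+\|z\|)^km(z)\,\rd z<\infty .
\end{equation}

Let $\ell(t)$ be the average of $\log m$ over the sphere of radius $t$. The function $y/(1+y)$ is concave on $(-1,\infty)$, so it lies below its tangent at $c$. Also $(p+n)c/(1+c)=p+\kappa/(1+c)\le p+k$. Part 2 of Lemma \ref{lem.scale} therefore gives
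\[
-t\ell'(t)\le p+k+D\{\bar\phi(t)-c\},\qquad D=\frac{p+n}{(1+c)^2}.
\]
Integrate this for $t\ge1$. For $t\le1$, use \eqref{Phi0} and the boundedness of $\ell$ on $[0,1]$. For some constant $C$ we obtain
\[
\ell(t)\ge-C-(p+k)\log\max(t,1)-D\,\Phi(t)\qquad(t>0).
\]
For $r\ge1$ we have $\max(\|Z_r\|,1)\le r\{1+(1+\|Y\|)/\sqrt T\}$. By Lemma \ref{lem.Phi}, there is thus a constant $C'$ with
\[
E\,\ell(\|Z_r\|)\ge-C'-(p+k)\log r\qquad(r\ge1).
\]

If $\mu$ is uniform on the sphere of radius $r$, then $(Y+\mu)/\sqrt T$ is spherically symmetric and its length is distributed as $\|Z_r\|$. By Jensen's inequality, the average of $E\,m((Y+\mu)/\sqrt T)$ over that sphere is at least $e^{-C'}r^{-p-k}$. Hence
\[
\infty=\int\|\mu\|^k\,E\,m\left(\frac{Y+\mu}{\sqrt T}\right)\rd\mu
=E\left[T^{p/2}\int\|\sqrt Tz-Y\|^km(z)\,\rd z\right].
\]
The right side is finite by \eqref{mint}, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm.main}}

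Cases (O) and (U) are contained in Part 1 of Theorem \ref{thm.tail}. In case (S), let $\Pi$ be the prior law of $\sqrt\eta\,\theta$. The Bayes risk of any scale equivariant estimator equals $\int R(\mu,1,\delta)\Pi(\rd\mu)$. By Part 1 of Lemma \ref{lem.scale}, the given estimator coincides with the generalized Bayes estimator under \eqref{scaleprior}. Part 2 of Theorem \ref{thm.tail} now applies. \qed

\section{Sharpness of the necessary conditions}\label{sec.att}

The existence of proper Bayes minimax estimators goes back to Strawderman (1973). To show that all three cases of Theorem \ref{thm.main} are sharp at once, we use the estimator
\begin{equation}\label{simple}
\delta_*(X,S)=\left(1-\frac{c}{\|X\|^2/S+1+c}\right)X
\end{equation}
of Maruyama and Strawderman (2005, 2021). They obtained it from an improper prior. By \eqref{form}, however, a Bayes estimator depends on $M$ only through its level surfaces, and this leaves room for a proper prior.

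\begin{thm}\label{thm.exist}
Suppose $(p-4)(n-2)>8$. Then $\delta_*$ is minimax and satisfies {\rm (O)}, {\rm (S)} and {\rm (U)}. It is Bayes under a proper prior with $E_\pi\|X\|^k<\infty$ for all $0\le k<\kappa$.
\end{thm}

\begin{proof}
With $w=\|x\|^2/s$ we have $g=-\varphi(w)x/w$, where $\varphi(w)=cw/(w+1+c)$ increases from $0$ to $c$. Baranchik's (1970) theorem gives minimaxity whenever $\varphi$ is nondecreasing with values in $[0,c]$. Properties (O) and (S) are evident. Property (U) holds because $n\ge3$ and
\[
\hat R-p=(n+2)\frac{\varphi(\varphi-c)}{w}-4\varphi'(1+\varphi)\le0 .
\]

Let $(y_1,y_2)\in(0,\infty)^2$ have density proportional to
\[
y_1^{-p/2-1}\,y_2^{-1}\,(y_1+y_2)^{-n/2}\,I_{[1,2]}(y_1^cy_2).
\]
The integral of this function over $y_2$ lies between two constant multiples of $y_1^{-p/2-1}(y_1+y_1^{-c})^{-n/2}$. It is thus of order $y_1^{\kappa/2-1}$ at zero and $y_1^{-(p+n)/2-1}$ at infinity. So the density is proper, and $E\,y_1^{-k/2}<\infty$ for $0\le k<\kappa$. Set
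\[
\eta=y_1+y_2,\qquad \theta\mid y_1,y_2\sim N_p\left(0,(y_1^{-1}-\eta^{-1})I_p\right).
\]
Then $X\mid y_1,y_2\sim N_p(0,y_1^{-1}I_p)$, which proves the claim about moments. Furthermore,
\[
M(x,s)\propto\int_0^\infty\!\!\int_0^\infty
\exp\left\{-\frac{y_1(\|x\|^2+s)+y_2s}{2}\right\}I_{[1,2]}(y_1^cy_2)\,\frac{\rd y_1\,\rd y_2}{y_1y_2}.
\]
Rescaling $y_1$ and $y_2$ shows that $M$ is a function of $L=c\log(\|x\|^2+s)+\log s$ alone. By \eqref{form},
\[
g=\frac{\nabla_xL}{-2\,\partial L/\partial s}=-\frac{c\,s\,x}{\|x\|^2+(1+c)s},
\]
which is \eqref{simple}.
\end{proof}

\begin{corollary}\label{cor}
Let $p\ge3$ and $n\ge1$. Each of the following is equivalent to $(p-4)(n-2)>8$.
\begin{enumerate}
\item An orthogonally equivariant proper Bayes minimax estimator exists.
\item A scale equivariant proper Bayes minimax estimator exists.
\item $n\ge3$, and a proper Bayes minimax estimator with $\hat R\le p$ exists.
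\item For some probability measure $\Pi$, the generalized Bayes estimator under \eqref{scaleprior} is minimax.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from Theorems \ref{thm.main} and \ref{thm.tail}. Sufficiency follows from Theorem \ref{thm.exist}, together with Part 1 of Lemma \ref{lem.scale} for the last statement.
\end{proof}

\begin{remark}
The exponents in Theorem \ref{thm.tail} cannot be lowered. Theorem \ref{thm.exist} shows this for Part 1. For Part 2, let $\Pi$ be the mixture of $N_p(0,\lambda^{-1}(1-\lambda)I_p)$ over a density proportional to $\lambda^a$ on $(0,1)$. The resulting estimator is minimax when
\[
-1<a\le\xi=-2+\frac{(p-2)(n+2)}{2(2p+n-2)};
\]
see Section 3 of Maruyama and Strawderman (2021). For $a=\xi$, this $\Pi$ has finite moments of all orders below $2(\xi+1)=\kappa/(1+c)$. So no other $\Pi$ giving a minimax estimator has more moments than the endpoint of their family.
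\end{remark}

\begin{remark}
The constant in Theorem \ref{thm.bias} is also best possible. The James--Stein type estimator $(1-cS/\|X\|^2)X$ is minimax, and by Stein's identity its bias satisfies
\[
\beta=\alpha\left\{1-(p-2)E\frac1{\eta\|X\|^2}\right\}\to\alpha\qquad\text{as }\eta r^2\to\infty .
\]
\end{remark}

\section{Concluding remarks}\label{sec.cr}

Within the classes studied here, not knowing the scale has an exact cost. The known scale condition $2(p-2)>p$ becomes $2(p-2)n/(n+2)>p$.

Equality holds for $(p,n)=(5,10)$, $(6,6)$, $(8,4)$ and $(12,3)$, and our results exclude these pairs too. Two of them occur in the most familiar design, a sample of $N$ vectors from $N_p(\theta,\sigma^2I_p)$, for which $n=p(N-1)$. The least sample size admitting an orthogonally equivariant proper Bayes minimax estimator is therefore $4$ for $p=5$, $3$ for $p=6$, and $2$ for $p\ge7$.

Corollary \ref{cor} also shows that the passage to improper conditional priors in Maruyama and Strawderman (2023) was unavoidable. When \eqref{threshold} fails, no proper $\Pi$ in \eqref{scaleprior} gives a minimax estimator. This includes coordinatewise priors, sparse priors and mixtures with several centers.

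Theorem \ref{thm.main} leaves one case undecided: a proper Bayes minimax estimator that has none of the properties (O), (S) and (U). Theorem \ref{thm.bias} still holds for it, but controls the bias only on average over spheres. A prior that ties $\eta$ to the direction of $\theta$ escapes our argument. We expect \eqref{threshold} to be necessary in that case as well, but have not proved it.

\appendix
\section{Proofs of lemmas in Section \ref{sec.nec}}

For a minimax estimator, let
\[
\bar g(x,s)=\int\Gamma'g(\Gamma x,s)\,\rd\Gamma,
\]
where $\rd\Gamma$ is the Haar probability measure on the orthogonal group. The integral exists almost everywhere by \eqref{gbound}. The estimator $x+\bar g$ is orthogonally equivariant, is minimax by convexity, and has the same function $\beta$. For an orthogonally equivariant estimator, the bias vector $B=E_{\theta,\eta}[g]$ is
\begin{equation}\label{biasvec}
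B=-\frac{\beta(r,\eta)}{\eta r^2}\,\theta,\qquad r=\|\theta\|>0 .
\end{equation}

\subsection{Proof of Lemma \ref{lem.info}}

We may assume $g=\bar g$. The model is an exponential family and $g$ is integrable at every parameter value. Hence $B$ is smooth and may be differentiated under the integral sign. In particular $\dv_\theta B=E[\eta(X-\theta)'g]$, so
\[
R(\theta,\eta,\delta)-p=2\dv_\theta B+\eta E\|g\|^2 .
\]
By \eqref{biasvec}, minimaxity gives
\begin{equation}\label{mm}
\eta^2r^2E\|g\|^2\le2(p-2)\beta+2\beta_v .
\end{equation}

Let $G=-\eta\,\theta'g$. Then $EG=\beta$ and $EG^2\le\eta^2r^2E\|g\|^2$. With \eqref{gbound}, this gives $\beta^2\le4p\,\eta r^2$.

The joint density $f$ of $(X,S)$ satisfies
\[
2\eta\frac{\partial f}{\partial\eta}=(p+n-\eta\|x-\theta\|^2-\eta s)f,\qquad
\frac1\eta\Delta_\theta f=(\eta\|x-\theta\|^2-p)f .
\]
Adding these identities, we find $E[(\eta S-n)g]=-2\eta\,\partial B/\partial\eta-\eta^{-1}\Delta_\theta B$. Therefore
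\[
E[(\eta S-n)G]=2\eta^2\theta'\frac{\partial B}{\partial\eta}+\theta'\Delta_\theta B .
\]
By \eqref{biasvec}, the first term is $2\beta-2\beta_\tau$. For the second, use $\Delta\{h(r)\theta\}=\{h''+(p+1)h'/r\}\theta$ to get
\[
\theta'\Delta_\theta B=-\frac{\beta_{vv}+(p-4)\beta_v-2(p-2)\beta}{\eta r^2}.
\]
Thus $E[(\eta S-n)G]=K$. The variables $1$ and $(\eta S-n)/\sqrt{2n}$ are orthonormal, so $EG^2\ge\beta^2+K^2/(2n)$. Combining this with \eqref{mm} proves \eqref{info}.

\subsection{Proof of Lemma \ref{lem.form}}

The integrand defining $M$, and each of its derivatives in $(x,s)$, is bounded uniformly in $x$ and $\theta$ by $C\eta^je^{-\eta s/2}$ for some $j\ge(p+n)/2$. This function of $\eta$ is bounded, and is integrable against $\rd\eta/\eta$. Smoothness follows for both kinds of prior, and the case $j=(p+n)/2$ gives the bound on $M$.

The posterior expected loss is finite for the same reason. Its unique minimizer is
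\[
x+\frac{E[\eta(\theta-x)\mid x,s]}{E[\eta\mid x,s]} .
\]
The numerator is $\nabla_xM/M$ and the denominator is $-2M_s/M>0$.

\subsection{Proof of Lemma \ref{lem.small}}

Fix $\eta$, take $\theta=\rho e_1/\sqrt\eta$, and let $y(\rho)=-\sqrt\eta\,E[g_1]=\beta/\rho$. Inequality \eqref{mm} becomes
\[
\eta E\|g\|^2\le2y'(\rho)+2(p-1)y(\rho)/\rho .
\]
Theorem \ref{thm.bias} gives $0\le y\le\alpha/\rho$. Since
\[
y''=-E\left[\sqrt\eta\,g_1\{\eta(X_1-\theta_1)^2-1\}\right],
\]
we also have $|y''|\le\sqrt{8p}$ by \eqref{gbound}. Taylor's theorem then shows that, for $t>0$,
\[
y'(\rho)\le\frac{y(\rho+t)-y(\rho)}t+\sqrt{2p}\,t\le\frac{\alpha}{\rho t}+\sqrt{2p}\,t .
\]
The choice $t=\rho^{-1/2}$ proves the lemma for $\rho\ge1$. For $\rho<1$ it follows from \eqref{gbound}.

\subsection{Proof of Lemma \ref{lem.tilt}}

Let $\omega\ge1$ and $q=\eta/(\eta+\omega)$. Multiplying the density of $S$ at precision $\eta$ by $e^{-\omega s/2}$ gives $q^{n/2}$ times its density at precision $\eta+\omega$. Also, $N_p(\theta,\eta^{-1}I_p)$ is the mixture of $N_p(\vartheta,(\eta+\omega)^{-1}I_p)$ over
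\[
\vartheta\sim N_p\left(\theta,\{\eta^{-1}-(\eta+\omega)^{-1}\}I_p\right).
\]
Hence, for $\psi$ nonnegative or integrable,
\begin{equation}\label{tilt}
E_{\theta,\eta}\left[\psi(X,S)e^{-\omega S/2}\right]
=q^{n/2}\,E^{\vartheta}E_{\vartheta,\eta+\omega}[\psi(X,S)] .
\end{equation}
Taking $\omega=1$ proves Part 1.

For Part 2, define
\[
I_\omega(\theta,\eta)=E_{\theta,\eta}\left[\eta(\delta-\theta)'V(X)e^{-\omega S/2}\right].
\]
By Stein's identity and \eqref{tilt},
\begin{equation}\label{Iomega}
I_\omega(\theta,\eta)=q^{n/2}\,E^{\vartheta}E_{\vartheta,\eta+\omega}\left[\dv V(X)+q(\eta+\omega)\,g'V(X)\right].
\end{equation}
At every parameter value, \eqref{biasvec} gives
\begin{equation}\label{split}
\eta E_{\theta,\eta}[g'V(X)]=-\beta(\|\theta\|,\eta)\,h(\theta)+\eta E_{\theta,\eta}\left[g'\{V(X)-V(\theta)\}\right],
\end{equation}
with the convention $\beta(0,\eta)=0$. The first term is bounded by Theorem \ref{thm.bias}. By \eqref{gbound}, the second is at most $2p$ times the Lipschitz constant of $V$ in absolute value. Thus $|I_\omega|\le C_Vq^{n/2}$, and dominated convergence gives
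\begin{equation}\label{Ilimit}
\int I_\omega\,\rd\pi\to0\qquad\text{as }\omega\to\infty .
\end{equation}

Now let $W=V(X)(e^{-S/2}-e^{-\omega S/2})$. For fixed $\omega$ we have $\|W\|^2\le CS$, so $E_\pi[\eta\|W\|^2]\le Cn$. The Bayes risk of $\delta+tW$ is therefore a finite quadratic in $t$, minimized at $t=0$. Its linear coefficient vanishes, which means
\[
\int I_1\,\rd\pi=\int I_\omega\,\rd\pi .
\]
By \eqref{Ilimit} the left side is zero, and by \eqref{Iomega} it equals $\int J_V\,\rd Q$.

\subsection{Proof of Lemma \ref{lem.moment}}

Write $k=\kappa_+$ and $\jb x=(1+\|x\|^2)^{1/2}$. In this proof $C$, $C_1$ and $C_2$ depend only on $p$ and $n$. For $0<\epsilon\le1$, put
\[
w(x)=\frac1{1+\epsilon\jb x^{1/8}},\qquad h(x)=\jb x^A\,w(x)^{8(A-k)},\qquad V(x)=h(x)x .
\]
The derivative of $\log h$ with respect to $\log\jb x$ is $k+(A-k)w$, which lies in $[0,A]$. Hence
\begin{equation}\label{divV}
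\dv V=h\left[p+(1-\jb x^{-2})\{k+(A-k)w\}\right].
\end{equation}
Uniformly in $\epsilon$, we also have
\[
h(x+z)\le(1+\|z\|)^Ah(x),\qquad \|\nabla h\|\le\frac{Ch}{\jb x},\qquad \|\nabla^2h\|\le\frac{Ch}{\jb x^{2}} .
\]
The mean value theorem then gives
\begin{align}
\|V(\theta+z)-V(\theta)\|&\le C\|z\|(1+\|z\|)^Ah(\theta),\label{V1}\\
|\dv V(\theta+z)-\dv V(\theta)|&\le C(1+\|z\|)^{A+2}h(\theta)/\jb\theta .\label{V2}
\end{align}

\smallskip
\noindent[\textbf{A lower bound for $J_V$}]\
Let $\eta\ge1$. Apply Theorem \ref{thm.bias} to the first term of \eqref{split}. Apply the Cauchy--Schwarz inequality, Lemma \ref{lem.small} and \eqref{V1} to the second. As $0\le(\eta-1)/\eta\le1$, we get
\[
(\eta-1)E_{\theta,\eta}[g'V(X)]\ge-h(\theta)\left\{\alpha+C\jb\theta^{-1/4}\right\}.
\]
Now use \eqref{divV} and \eqref{V2}. Since $p+k-\alpha\ge0$ and $A-k\ge1$,
\[
J_V(\theta,\eta)\ge h(\theta)\left\{w(\theta)-C_1\jb\theta^{-1/4}\right\}.
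\]
Here $w(\theta)\ge\jb\theta^{-1/8}/2$. So the expression in braces is at least $w(\theta)/2$ when $\jb\theta^{1/8}\ge4C_1$. For the remaining $\theta$ we have $h(\theta)\le(4C_1)^{8A}$. Thus, for all $\theta$, all $\eta\ge1$ and all $\epsilon$,
\begin{equation}\label{Jlower}
J_V(\theta,\eta)\ge\tfrac12h(\theta)w(\theta)-C_2 .
\end{equation}

\smallskip
\noindent[\textbf{The identity $\int J_V\,\rd Q=0$}]\
The event $\|X\|\ge\|\theta\|$ has probability at least $1/2$. By Part 1 of Lemma \ref{lem.tilt} and the hypothesis,
\[
\int\jb\theta^k\,\rd Q\le2E_\pi\left[\jb X^ke^{-S/2}\right]<\infty .
\]
Let $\chi$ be smooth, of compact support, and equal to one near the origin. For $j\ge1$, put $h_j(x)=h(x)\chi(x/j)$ and $V_j(x)=h_j(x)x$. For fixed $\epsilon$,
\[
|h_j(x)|+\jb x\|\nabla h_j(x)\|\le C_\epsilon\jb x^k
\]
uniformly in $j$. It follows from \eqref{split}, Theorem \ref{thm.bias} and \eqref{gbound} that $|J_{V_j}|\le C'_\epsilon\jb\theta^k$ for $\eta\ge1$. Also $J_{V_j}\to J_V$ pointwise. Part 2 of Lemma \ref{lem.tilt} and dominated convergence give $\int J_V\,\rd Q=0$.

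\smallskip
\noindent[\textbf{Conclusion}]\
Integrating \eqref{Jlower}, we obtain $\int hw\,\rd Q\le2C_2$. Let $\epsilon\downarrow0$. By monotone convergence, $\int\jb\theta^A\rd Q\le2C_2$. Finally, $E_{\theta,\eta}\|X\|^A\le C\jb\theta^A$ for $\eta\ge1$, and the lemma follows from Part 1 of Lemma \ref{lem.tilt}.

\subsection{Proof of Lemma \ref{lem.scale}}

For spherically symmetric $\Pi$ with a density, the characterization in Part 1 is in Maruyama and Strawderman (2020). The general calculation is the same. At $(\theta,\eta)=(\mu,1)$, the density of $(X/\sqrt S,S)$ at $(z,y)$ is a constant multiple of
\[
F(z,y,\mu)=y^{(p+n)/2-1}\exp\left\{-\tfrac12\left(\|\sqrt yz-\mu\|^2+y\right)\right\}.
\]
Since $m(z)=\iint F\,\rd y\,\Pi(\rd\mu)$, the first assertion follows. A scale equivariant estimator has the form $\sqrt s\,d(x/\sqrt s)$, and its average risk is proportional to
\[
\int\left\{\iint y\,\|d(z)-\mu/\sqrt y\|^2F(z,y,\mu)\,\rd y\,\Pi(\rd\mu)\right\}\rd z .
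\]
With $y$ renamed $\eta$, the expression in braces is the unnormalized posterior expected loss at $(z,1)$ under \eqref{scaleprior}. The minimum average risk is at most $p$, so the minimizer is almost everywhere the generalized Bayes estimate.

A change of variables gives $M(x,s)=s^{-(p+n)/2}m(x/\sqrt s)$. By \eqref{form}, the generalized Bayes estimator is therefore scale equivariant, which completes Part 1. The same formula gives
\[
0<-2M_s(z,1)=(p+n)m(z)+z'\nabla m(z).
\]
Hence
\[
\phi=\frac{-z'\nabla m}{(p+n)m+z'\nabla m},\qquad
1+\phi=\frac{(p+n)m}{(p+n)m+z'\nabla m}>0,
\]
and Part 2 follows.

\subsection{Proof of Lemma \ref{lem.Phi}}

For the generalized Bayes estimator,
\[
\bar g(x,s)=-\bar\phi\left(\frac{\|x\|}{\sqrt s}\right)\frac{s\,x}{\|x\|^2}.
\]
Take $\eta=1$ and put $X_r=Y+re_1$. The identity $E[S\psi(S)]=nE[\psi(T)]$, together with \eqref{gbound} and \eqref{beta}, gives
\begin{equation}\label{three}
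nE|\bar\phi(\|Z_0\|)|\le2p,\qquad
nE\frac{|\bar\phi(\|Z_r\|)|}{\|X_r\|}\le2\sqrt p,\qquad
nE\left[\bar\phi(\|Z_r\|)\frac{re_1'X_r}{\|X_r\|^2}\right]=\beta(r,1).
\end{equation}

The density of $\|Z_0\|$ is proportional to $y^{p-1}(1+y^2)^{-(p+n+2)/2}$. For $y\ge1$, the quantity $P(\|Z_0\|>y)/y$ is at most a constant times this density. By \eqref{Phi0} and the first bound in \eqref{three},
\[
E|\Phi(\|Z_0\|)|\le C+\int_1^\infty|\bar\phi(y)|\,P(\|Z_0\|>y)\frac{\rd y}y<\infty .
\]

Almost surely the line $t\mapsto X_t$ avoids the origin, and then
\[
\Phi(\|Z_r\|)-\Phi(\|Z_0\|)=\int_0^r\{\bar\phi(\|Z_t\|)-c\}\frac{e_1'X_t}{\|X_t\|^2}\,\rd t .
\]
By the second bound in \eqref{three}, the integrand has an absolute mean that is bounded in $t$. Hence $\Phi(\|Z_r\|)$ is integrable and Fubini's theorem applies. Stein's identity gives
\[
E\frac{te_1'X_t}{\|X_t\|^2}=1-(p-2)E\frac1{\|X_t\|^2},
\]
and $E\|X_t\|^{-2}\le C/t^2$ because $p\ge3$. By the last relation in \eqref{three} and Theorem \ref{thm.bias}, the mean of the integrand is
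\[
\frac1t\left\{\frac{\beta(t,1)}n-c+c(p-2)E\frac1{\|X_t\|^2}\right\}\le\frac C{t^3}.
\]
This bound is integrable over $t\ge1$, which proves the lemma.

\subsection{Proof of Lemma \ref{lem.level}}

\noindent[\textbf{Part 1}]\
By Lemma \ref{lem.form}, $s_t$ is finite. On the convex set $\{(x,y):y>\|x\|^2\}$, the function
\[
M(x,y-\|x\|^2)=\int\eta^{(p+n)/2}\exp\left\{\eta\theta'x-\frac{\eta y}2-\frac{\eta\|\theta\|^2}2\right\}\pi(\rd\theta,\rd\eta)
\]
is convex. The lower boundary of its sublevel set at level $t$ is the graph of $s_t(x)+\|x\|^2$. That function is therefore convex, and so $s_t$ is locally Lipschitz.

Where $s_t>0$, we have $M(x,s_t(x))=t$. The implicit function theorem and \eqref{form} give
\[
\nabla s_t=2g,\qquad \Delta s_t=2\dv_xg+2\frac\partial{\partial s}\|g\|^2,
\]
with the right sides evaluated at $(x,s_t(x))$. It follows that
\[
\frac{4s_t}{n+2}\frac{\Delta u_t}{u_t}=\Delta s_t+\frac{n-2}{4}\frac{\|\nabla s_t\|^2}{s_t}=\hat R(x,s_t(x))-p .
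\]

\smallskip
\noindent[\textbf{Part 2}]\
Let $\Omega=\{\|x\|>r_0\}$. The choice of $t$ gives $s_t>s_0$ on $\partial\Omega$. By (U) and Part 1, $u_t$ is superharmonic on $\Omega\cap\{0<s_t<s_0\}$.

We claim that $s_t>0$ throughout $\Omega$. If not, since $\Omega$ is connected, it contains a boundary point of $\{s_t>0\}$. Near that point choose a center at which $s_t>0$, and take the largest open ball about it on which $s_t>0$. If the center is close enough, the ball lies in $\Omega\cap\{s_t<s_0\}$. Its boundary contains a zero $x_0$ of $s_t$. By Hopf's boundary lemma, $u_t$ is at least a positive multiple of $\|x-x_0\|$ along the radius ending at $x_0$. On the other hand, the Lipschitz property gives $u_t(x)=O(\|x-x_0\|^{(n+2)/4})$. These bounds are incompatible, because $(n+2)/4>1$ for $n\ge3$.

Put $u^*=s_0^{(n+2)/4}$. The function $\min(u_t,u^*)$ is now continuous, positive and superharmonic on $\Omega$, and equals $u^*$ on $\partial\Omega$. Comparison with the harmonic function $u^*(r_0/\|x\|)^{p-2}$, which vanishes at infinity, yields
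\[
u_t(x)\ge u^*(r_0/\|x\|)^{p-2}\qquad(x\in\Omega).
\]
Raising both sides to the power $4/(n+2)$ completes the proof.

\end{document}
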